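# Distributed Policy Evaluation with Approximately Symmetric Weights over Time-Varying Networks: Exact Bias and Consensus Time

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies temporal difference learning with local updates when the consensus weights of a time-varying network are only approximately doubly stochastic. Each link weight has relative error at most $\varepsilon$, and each of the $N$ agents keeps weight at least $\sigma$ on itself. We show that the worst case is governed by
$$\rho=\max\{1/(1-\varepsilon),\ 1+\varepsilon(1-\sigma)/\sigma\}.$$
The extreme ways of dividing influence among the agents are exactly the geometric distributions of ratio $\rho$. We prove finite-time convergence to an explicit set and give a closed-form bound on the consensus time. Both are sharp when $\sigma\ge1/2$. The tolerable error is of order $\sigma/N$, against $1/N$ on a fixed network. If the team objective may weight the agents unequally and $\sigma\ge 1/2$, the worst-case inflation of an agent's influence is exactly $(1-\varepsilon)^{-(2^{N-1}-1)}$. On a fixed network the exponent is at most $N-1$.

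**Index Terms:** MARL, time-varying communication, policy evaluation, TD learning, approximate symmetry, evolving sets

## I. Introduction

This work studies policy evaluation in cooperative multi-agent reinforcement learning (MARL). The agents observe a common state, receive private rewards, and alternate local temporal difference (TD) updates with averaging over a changing network. Doubly stochastic weights ensure that every agent's reward counts equally.

Crespo and Enyioha [1] prove an error bound for this algorithm under exact double stochasticity. In their experiments they had to relax that requirement, and they used matrices with $A-A^\top\approx0$ instead. This raises a question: *how close to symmetric must the weights be?* The usual perturbation estimate multiplies the error per round by the consensus time, which can be of order $N^2$ even for exact weights. It does not locate the true threshold, and it does not show whether switching the network makes matters worse.

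The main contribution of this work is a sharp answer. We determine how unevenly the agents can be weighted, how slowly they can agree, and which value estimates they can agree on. Switching matters in three ways:

1. With small self-weights, it lowers the tolerable error from order $1/N$ to order $\sigma/N$.
2. For any $\varepsilon>0$, it can make two agents agree on an estimate arbitrarily many times worse than either would reach alone.
3. With unequal team weights, it raises the sensitivity exponent from $N-1$ to $2^{N-1}-1$.

Section II reviews earlier work and Section III sets up the problem. Section IV states the results, and Section V evaluates them on two examples. Complete proofs are in the Appendix.

## II. Related Work

The finite-time analyses of distributed TD learning in [1]–[3] assume doubly stochastic weights. Lin, Gupta and Liu [4] allow row-stochastic weights, provided the agents' influence vectors converge. The limit is then an unspecified convex combination of the local solutions. They observe in simulations that convergence fails without that proviso. We do not need it, and we show that the estimates can leave this convex hull. Other work removes the bias by changing the algorithm [4], [5]. Our subject is the unchanged algorithm.

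For doubly stochastic averaging with weights at least $\eta$, Nedić et al. [6] show that the variance contracts by $1-\eta/(2N^2)$ per connectivity window. For general bidirectional weights the known bounds are exponential in $N$ [7]. Charron-Bost [8] gives a bound for varying Perron vectors, which is described there as qualitative. Theorem 3 interpolates sharply between polynomial and exponential behavior. At $\varepsilon=0$ it extends Fiedler's eigenvalue bound for one symmetric matrix [9] to time-varying networks, with the same constant.

The closest work to Theorem 2 concerns cut-balanced systems. Touri and Nedić [10] prove that each agent's influence stays bounded away from zero. Hendrickx and Tsitsiklis [11] and Bolouki and Malhamé [12] use geometrically weighted sums of the sorted states as Lyapunov functions. That idea is theirs, and the continuous-time analogue of the invariance in Theorem 2 is implicit in [11]. Under our hypotheses, the discrete-time ratio supplied by [12] is $2\max\{1/(1-\varepsilon),(N-1)/\sigma\}$, which does not approach one as $\varepsilon\to0$. We find the optimal ratio.

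O'Cinneide [13] bounds the effect of relative errors on a fixed Markov chain. Saloff-Coste and Zúñiga [14, Problem 4.1] ask for quantitative stability and merging bounds under time-dependent perturbations. They also show that alternating two kernels on a path can destroy stability. Theorems 2–4 give sharp bounds of this kind for entrywise relative errors. Our main tool is the evolving set process of Morris and Peres [15].

## III. MARL Policy Evaluation Problem

*Notation:* The agents form the set $\mathcal V=\{1,\dots,N\}$, with $N\ge2$ and $M=\lfloor N/2\rfloor$. For $X\subseteq\mathcal V$, the indicator vector is $\mathbf 1_X$, and $\nu(X)=\sum_{i\in X}\nu_i$. We write $\|\cdot\|$ for the Euclidean norm, $\|z\|_{L^2}=(\mathbb E\|z\|^2)^{1/2}$, and $\operatorname{osc}(x)=\max_i x_i-\min_i x_i$. Stochastic means row-stochastic.

### A. Multi-Agent Reinforcement Learning Setting

A fixed joint policy induces a Markov chain $(s_t)$ on a finite set $\mathcal S$. Agent $i$ receives the reward $r^i_{t+1}=r^i(s_t,a_t)$ and approximates the team's value function by $\phi(s)^\top w^i$, where $\phi(s)\in\mathbb R^n$. Put $H_t=\phi(s_t)(\phi(s_{t+1})-\phi(s_t))^\top$. With expectations taken in steady state, let
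$$\Psi=\mathbb E H_t,\qquad J^i=\mathbb E\,r^i_{t+1},\qquad b^i=\mathbb E[\phi(s_t)(r^i_{t+1}-J^i)].$$
Agent $i$ alone has the TD solution $w^{i\star}=-\Psi^{-1}b^i$. The team seeks $w^\star=\frac1N\sum_i w^{i\star}$. Let $\tilde b$ be the $n\times N$ matrix with columns $b^i-\frac1N\sum_jb^j$, and let $b_{\max}$ be its largest column norm.

### B. Problem

The agents run the algorithm of [1], [2] from deterministic initial parameters.

**Algorithm 1** (TD learning with local updates). In each round $l=0,\dots,L-1$:

1. For $k=0,\dots,K-1$ and $t=lK+k$, every agent sets
$$w^i_{l,k+1}=(I+\beta H_t)w^i_{l,k}+\beta\phi(s_t)(r^i_{t+1}-\mu^i_t),\qquad \mu^i_{t+1}=(1-\beta)\mu^i_t+\beta r^i_{t+1}.$$
2. Every agent sets $w^i_{l+1,0}=\sum_jA_{ij}(l)\,w^j_{l,K}$.

*1) Definitions and Assumptions:* Fix $0\le\varepsilon<1$ and $0<\eta\le\sigma<1$.

**Assumption 1.** The communication graphs $\mathcal G_l$ are undirected, and their union over any $B$ consecutive rounds is connected.

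**Assumption 2.** The chain $(s_t)$ is irreducible and aperiodic.

**Assumption 3.** All $|r^i|$ and $|\mu^i_0|$ are at most $r_{\max}$.

**Assumption 4.** Each $A=A(l)$ is stochastic and has two properties.

(a) There is a doubly stochastic $W=W(l)$ with all $W_{ii}\ge\sigma$ and
$$(1-\varepsilon)W_{ij}\le A_{ij}\le W_{ij}\qquad(i\ne j).$$

(b) For $i\neq j$, we have $A_{ij}\ge\eta$ if $\{i,j\}$ is a link of $\mathcal G_l$, and $A_{ij}=0$ otherwise.

**Assumption 5.** We have $\|\phi(s)\|\le1$. The feature matrix has full column rank, and its range does not contain $\mathbf 1$.

The network model of [1] is the case $\varepsilon=0$, $\sigma=\eta$. If $|A_{ij}-A_{ji}|\le\delta$ and (b) holds, then (a) holds with $W_{ij}=\max\{A_{ij},A_{ji}\}$ and $\varepsilon=\delta/(\eta+\delta)$, provided $\sum_{j\ne i}W_{ij}\le1-\sigma$.

Since $x^\top\Psi x=-\frac12\mathbb E[(x^\top\phi(s_{t+1})-x^\top\phi(s_t))^2]$, Assumptions 2 and 5 give a $\lambda>0$ with $x^\top\Psi x\le-\lambda\|x\|^2$. Hence $\|e^{\tau\Psi}\|\le e^{-\lambda\tau}$ for $\tau\ge0$.

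**Definition 1.** A *network* is a deterministic sequence $(A(l))$ satisfying Assumptions 1 and 4. Write $\Pi(L,l)=A(L-1)\cdots A(l)$. The *influence vector* $\nu(l)$ is defined by $\lim_{L\to\infty}\Pi(L,l)=\mathbf 1\nu(l)^\top$. The limit exists by Theorem 3.

**Definition 2.** Let
$$\kappa=\frac1{1-\varepsilon},\qquad \rho=\max\Big\{\kappa,\ 1+\varepsilon\frac{1-\sigma}{\sigma}\Big\},\qquad \Theta=\frac1{2\eta}\sum_{j=0}^{M-1}(N-1-2j)\rho^j .$$
The *lazy regime* is the case $\rho=\kappa$. It occurs when $\varepsilon=0$ or $\sigma\ge(1-\varepsilon)/(2-\varepsilon)$, and in particular when $\sigma\ge1/2$. The other case is the *exchange regime*.

**Definition 3.** Let $g$ be the probability vector with $g_k\propto\rho^{-k}$. Let $\mathcal P$ be the set of probability vectors $\nu$ such that $\nu(X)\le g_1+\dots+g_{|X|}$ for all $X$. By Rado's theorem [16], $\mathcal P$ is the convex hull of the permutations of $g$. Define
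$$\mathcal R=\Big\{w^\star+\int_0^\infty e^{\tau\Psi}\,\tilde b\,q(\tau)\,d\tau\ :\ q:[0,\infty)\to\mathcal P\text{ measurable}\Big\}.$$

The lower bounds in Theorems 1–3 use path graphs and require
$$2\kappa\eta\le1-\sigma,\qquad\text{and }B\ge3\text{ in the exchange regime.}\tag{1}$$
No upper bound requires (1).

## IV. Main Result and Convergence Analysis

**Theorem 1.** *Let Assumptions 1–5 hold, and put $R_0=\max_j\|w^j_{0,0}\|$.*

*(a) There are $\beta_0,c,C>0$, depending only on the chain $(s_t)$, the features and $r_{\max}$, such that for all $\beta\le\beta_0$, all $K,L$ and every agent $i$,*
$$\big\|\operatorname{dist}(w^i_{L,0},\mathcal R)\big\|_{L^2}\le C\Big[(1+R_0)e^{-c\beta KL}+\sqrt\beta+\min\{1,\beta KB\Theta\}\Big].\tag{2}$$

*(b) Suppose (1) holds. Fix $K$, $y\in\mathcal R$ and $\delta>0$. For every sufficiently small $\beta$, some periodic network has*
$$\liminf_{L\to\infty}\ \max_i\|w^i_{L,0}-y\|_{L^2}\le\delta+\Delta .$$
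*Here $\Delta=0$ in the lazy regime, and $\Delta=\dfrac{2(1-1/\rho)\,b_{\max}}{\lambda(B+1)}$ in the exchange regime.*

**Corollary 1.** *Every point of $\mathcal R$ lies within $\frac{b_{\max}}{2\lambda}(N-1)\log\rho$ of $w^\star$. Moreover,*
$$\frac{\rho^{M-1}}{2\eta}\le\Theta\le\frac{N^2\rho^{M-1}}{8\eta}.$$

**Remark 1.** In the lazy regime, Theorem 1 identifies the possible small-step outcomes exactly, for every environment. In both regimes the controlling quantity is $N\log\rho$, which has order $N\varepsilon/\sigma$ when $\varepsilon\le\sigma\le1/2$. When it is small, the bias is small and the consensus time bound is essentially that for exact weights. When it is large, half of the team can be ignored (Section V) and $\Theta$ grows exponentially. At $\varepsilon=0$ we have $\mathcal R=\{w^\star\}$, and (2) needs neither the factor $\eta^{-(N-1)B}$ nor the restriction on $\beta K$ that appear in [1].

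### A. Proof of Theorem 1 (Outline)

An agent's output equals the output of a single TD learner whose reward is a time-varying mixture of the team's rewards. The mixture weights are rows of the products $\Pi(L,l)$. Theorem 2 places the average row in $\mathcal P$, and Theorem 3 shows that the rows merge. For the converse, we steer the mixture among the vertices of $\mathcal P$. Appendix E gives the full proof.

### B. Influence and Consensus Error

All the network bounds follow from one lemma. For a positive vector $m$, say that *Assumption 4(a) holds for $m$* if it holds with $W$ stochastic and $m^\top W=m^\top$. The original assumption is the case $m=\mathbf 1$.

Given $X\subseteq\mathcal V$ and $U$ uniform on $(0,1)$, one step of the evolving set process is
$$X'=\{i:(A\mathbf 1_X)_i>U\},\qquad\text{so that}\qquad \mathbb E\,\mathbf 1_{X'}=A\mathbf 1_X.\tag{3}$$
Let $u=\mathbb E\,(m(X')-m(X))_+$ and $v=\mathbb E\,(m(X)-m(X'))_+$.

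**Lemma 1.** *If Assumption 4(a) holds for $m$, then $u\le\rho v$ and $v\le\rho u$. Suppose also that $m=\mathbf 1$ and Assumption 4(b) holds. If a link joins $X$ to its complement, then $u,v\ge\eta$. If no link does, then $X'=X$.*

**Theorem 2.** *If $A$ satisfies Assumption 4(a), then $A^\top\mathcal P\subseteq\mathcal P$. Hence every influence vector lies in $\mathcal P$. Under (1), every permutation of $g$ is an influence vector of a periodic network. In both regimes, $\mathcal P$ is therefore exactly the convex hull of the attainable influence vectors.*

**Remark 2.** A fixed matrix $A$ has the same influence vector as $(I+A)/2$, which satisfies Assumption 4(a) with $\sigma=1/2$. Fixed networks thus obey Theorem 2 with ratio $\kappa$, whatever their self-weights. The larger ratio in the exchange regime is due entirely to switching.

For the next result, set
$$(\hat u_k,\hat v_k)=\begin{cases}(\rho,1),&k<N/2,\\(1,1),&k=N/2,\\(1,\rho),&k>N/2.\end{cases}\tag{4}$$
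Let $\gamma$ be the smallest eigenvalue of the tridiagonal matrix $\mathcal L$ defined by
$$(\mathcal Lh)_k=\eta\big[\hat v_k(h_k-h_{k-1})-\hat u_k(h_{k+1}-h_k)\big],\qquad 0<k<N,\quad h_0=h_N=0 .$$

**Theorem 3.** *For every network and every trajectory $x(l)=\Pi(l,0)x(0)$ with $\operatorname{osc}x(0)=1$,*
$$\sum_{l\ge0}\operatorname{osc}x(l)\le B\Theta,\qquad \operatorname{osc}x(l)\le M(1-\gamma)^{\lfloor l/B\rfloor}.\tag{5}$$
*Suppose (1) holds. In the lazy regime, some trajectory has sum exactly $B\Theta$ and satisfies $\operatorname{osc}x(l)\ge(1-\gamma)^{\lfloor l/B\rfloor}$ for all $l$. In the exchange regime, some trajectory has sum at least $\frac{\eta}{4\sigma}B\Theta$.*

**Remark 3.** For the doubly stochastic networks of [1] with $\eta\le1/3$, the exact worst-case asymptotic contraction per $B$ rounds is therefore $1-4\eta\sin^2(\pi/2N)$.

### C. Unequal Team Weights

A team that evaluates the reward $\sum_im_ir^i$, for a positive probability vector $m$, needs nominal matrices with $m^\top W=m^\top$. For a fixed irreducible matrix, the Markov chain tree theorem makes each stationary probability proportional to a sum of products of $N-1$ off-diagonal entries. Hence $\nu_i\le\kappa^{N-1}m_i$ (see [13]). Under switching, the exponent is exponential in $N$.

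**Theorem 4.** *Let $m$ be a positive probability vector with $D+1$ distinct subset sums. If $\Pi$ is any product of matrices satisfying Assumption 4(a) for $m$, then*
$$(\Pi^\top m)_i\le\rho^{(D-1)/2}m_i\le\rho^{\,2^{N-1}-1}m_i .$$
*In the lazy regime,*
$$\sup_{m,\,\Pi,\,i}\ \frac{(\Pi^\top m)_i}{m_i}=\kappa^{\,2^{N-1}-1}.$$
*The supremum is approached with reversible nominal matrices and one active link per round.*

Influence vectors are limits of vectors $\Pi^\top m$. Conversely, continuing a finite schedule with a fixed irreducible nominal matrix makes $\Pi^\top m$ its influence vector. The same supremum therefore holds for influence vectors when $\eta$ and $B$ are unrestricted. The weights $m$ in our construction are very uneven. For equal weights, $D=N$.

## V. Examples and Validation

Both examples are evaluated in closed form, in the limit of small step size. In that limit a fixed network with influence vector $\nu$ converges to $\sum_j\nu_jw^{j\star}$, by (9) and (10) below.

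**Two camps.** Let the states be independent and uniform on $\{-1,1\}$, with $\phi(s)=s$. Half of the agents receive reward $s$ and half receive $-s$. Then $\Psi=-1$, $w^{i\star}=\pm1$ and $w^\star=0$. The extreme points of $\mathcal R$ give the largest $N/2$ entries of $g$ to one camp, so
$$\mathcal R=[-a,a],\qquad a=\frac{\rho^{N/2}-1}{\rho^{N/2}+1}=\tanh\Big(\frac{N\log\rho}{4}\Big).$$
This matches the order of the bias bound in Corollary 1 when $N\log\rho\le1$.

Take $N=16$, $B=15$, $\sigma=\eta=0.05$ and $\varepsilon=0.01$. Then $\rho=1.19$, $a>0.60$ and $\Delta<0.02$. A one percent weight error thus lets a periodic network move every agent to $0.58$ or beyond. By Remark 2, no fixed network moves them beyond $0.041$.

**Agreement outside the convex hull.** Take $N=2$, $\sigma=1/2$, $\varepsilon>0$ and $\eta$ satisfying (1). The state moves on a cycle of length $S\ge3$, staying or advancing with probability $1/2$ each. With $\theta=2\pi/S$, let $\phi(s)=(\cos\theta s,\sin\theta s)^\top$ and $r^1(s)=-r^2(s)=\cos\theta s$.

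Then $w^\star=0$ and $\Psi=\frac14(\mathrm{Rot}_{-\theta}-I)$. Thus $e^{\tau\Psi}$ is a rotation scaled by $e^{-\lambda\tau}$, where $\lambda=\frac12\sin^2(\theta/2)$. Also $\|b^1\|=\frac12\sin(\theta/2)\|w^{1\star}\|$.

On $\mathcal P$, the difference $q_1-q_2$ ranges over $[-\frac{\varepsilon}{2-\varepsilon},\frac{\varepsilon}{2-\varepsilon}]$. Bounding a maximum over unit vectors by the average gives
$$\max_{y\in\mathcal R}\|y\|=\frac{\varepsilon}{2-\varepsilon}\max_{\|x\|=1}\int_0^\infty|x^\top e^{\tau\Psi}b^1|\,d\tau\ \ge\ \frac{\varepsilon\|b^1\|}{\pi\lambda}\ \ge\ \frac{\varepsilon S}{\pi^2}\|w^{1\star}\|.$$
An isolated agent has error $\|w^{1\star}\|$, and a fixed network has error at most $\varepsilon\|w^{1\star}\|$. By Theorem 1(b), switching can repeatedly give both agents an error larger than the isolated one, by a factor that is unbounded in $S$.

## VI. Concluding Remarks

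This paper determined how much asymmetry distributed TD learning tolerates on a time-varying network. The influence polytope is exact in both regimes. The limit set, the consensus time and the exponent for unequal weights are exact in the lazy regime.

In the exchange regime, the limit set is determined only up to $\Delta$. The consensus time is determined up to the factor $4\sigma/\eta$, which equals $4$ when $\sigma=\eta$ as in [1]. Theorem 1 does not cover networks that react to the state trajectory. All results concern the worst case, and independently drawn weight errors may be much less harmful.

## Appendix

### A. Proof of Lemma 1

Put $y=A\mathbf 1_X$ and $z=W\mathbf 1_X$. Since $A_{ii}\ge W_{ii}\ge\sigma$, we have $X'\supseteq X$ whenever $U<\sigma$. Hence
$$u\ge\sum_{j\notin X}m_j\min\{y_j,\sigma\}.\tag{6}$$
By (3) and $m^\top W=m^\top$,
$$v-u=m(X)-m^\top y=m^\top(z-y).$$
For $i\in X$, we have $1-y_i=\sum_{j\notin X}A_{ij}\le1-z_i$, so $z_i-y_i\le0$. For $j\notin X$,
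$$z_j-y_j\le\varepsilon z_j\le\varepsilon\min\{\kappa y_j,1-\sigma\}\le(\rho-1)\min\{y_j,\sigma\},$$
because $\varepsilon\kappa=\kappa-1$. With (6), this gives $v\le\rho u$.

Replacing $(X,U)$ by $(\mathcal V\setminus X,1-U)$ complements $X'$ almost surely and exchanges $u$ with $v$. Thus $u\le\rho v$.

If a link leaves $X$, then $y_j\ge\eta$ for some $j\notin X$. So (6) gives $u\ge\eta$, and complementation gives $v\ge\eta$. If no link leaves $X$, then $y=\mathbf 1_X$. ∎

We use the lemma through the following fact. If $h$ is concave, with left slope $d_-$ and right slope $d_+$ at $m(X)$, then
$$\mathbb E\,h(m(X'))\le h(m(X))+u\,d_+-v\,d_- .\tag{7}$$

### B. The Extremal Networks

Assume (1). A *pattern* assigns to each $0<k<N$ one of the pairs $(\rho,1)$, $(1,1)$, $(1,\rho)$. Let $(u_k,v_k)$ be this pair multiplied by $\eta$ in the lazy regime, and by $\sigma$ in the exchange regime. Let $T_k$ equal the identity, except for the block
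$$\begin{pmatrix}1-v_k&v_k\\u_k&1-u_k\end{pmatrix}$$
on agents $k,k+1$. Write $\mathbf 1_k$ for the indicator of $\{1,\dots,k\}$. Then
$$T_k\mathbf 1_k=v_k\mathbf 1_{k-1}+(1-u_k-v_k)\mathbf 1_k+u_k\mathbf 1_{k+1},\qquad T_k\mathbf 1_j=\mathbf 1_j\quad(j\ne k).\tag{8}$$
Let $T=I+\sum_k(T_k-I)$. Define $T_o$ and $T_e$ by restricting the sum to odd and even $k$, respectively.

*Lazy regime.* The matrix $T$ satisfies Assumption 4, with $W$ the symmetric path of link weight $\kappa\eta$. In this regime a *cycle* means $B+1$ rounds of $T$.

*Exchange regime.* Here $1-\rho\sigma=(1-\varepsilon)(1-\sigma)>\sigma$, so $u_k+v_k<1$. Let $Z_o$ and $Z_e$ be the permutation matrices that swap the pairs $(k,k+1)$ for odd and even $k$, respectively. A *cycle* consists of $B-3$ identity rounds followed, in time order, by
$$Z_oT_o,\qquad T_oZ_o,\qquad Z_eT_e,\qquad T_eZ_e .$$
The link weights of these four matrices lie in $[(1-\varepsilon)(1-\sigma),1-\sigma]$. They satisfy Assumption 4 with nominal link weight $1-\sigma$.

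The product over a cycle is $T_e^2T_o^2$. When cycles are repeated, any $B$ consecutive rounds omit just one of the $B+1$ phases. They therefore contain both matchings, and Assumption 1 holds.

### C. Proof of Theorem 3

*Upper bounds.* The matrix $-\mathcal L$ generates an irreducible birth–death chain killed at $0$ and $N$. Hence $\mathcal L^{-1}$ is entrywise positive, and $\gamma>0$ has a positive eigenvector, unique up to scale. Since $\mathcal L$ commutes with $k\mapsto N-k$, this eigenvector is symmetric.

Let $f$ be any positive symmetric vector, extended by $f_0=f_N=0$. Put $h=\mathcal L^{-1}f$ and $d_k=h_k-h_{k-1}$. Then $d_{N+1-k}=-d_k$, and
$$d_k=\rho d_{k+1}+f_k/\eta\qquad(k<N/2).$$
At the center, $d_{M+1}=0$ if $N$ is odd, and $d_M=f_M/(2\eta)$ if $N$ is even. Thus $h$ is concave, with maximum $h_M$. For $f\equiv1$, solving the recursion gives $h_M=\sum_{k\le M}d_k=\Theta$.

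Suppose $|X|=k$ and a link leaves $X$. If $k<N/2$, then $d_{k+1}\ge0$, and Lemma 1 gives
$$ud_{k+1}-vd_k\le v(\rho d_{k+1}-d_k)=-vf_k/\eta\le-f_k .$$
The case $k>N/2$ is symmetric. For $k=N/2$, the left side equals $-(u+v)d_M\le-f_M$. By (7), $\mathbb E\,h_{|X'|}\le h_k-f_k$ in all cases.

Run (3) with the matrices $A(l)$ and independent uniform variables to obtain sets $X_l$. Call a set *proper* if it is neither empty nor $\mathcal V$. A proper set stays unchanged until a link leaves it, which happens within $B$ rounds. No round increases the expectation of $h$. Therefore
$$\mathbb E\big[h_{|X_{(j+1)B}|}\mid X_{jB}\big]\le h_{|X_{jB}|}-f_{|X_{jB}|}.$$

- For $f\equiv1$, summing gives $\sum_j\Pr(X_{jB}\text{ proper})\le\Theta$.
- For the eigenvector, $f=\gamma h$. Nonnegativity of $h$ forces $\gamma\le1$. Iterating gives $\Pr(X_{jB}\text{ proper})\le(1-\gamma)^jh_M/h_1\le M(1-\gamma)^j$.

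By (3), $\Pi(l,0)\mathbf 1_{X_0}=\mathbb E\,\mathbf 1_{X_l}$. Its oscillation is at most $\Pr(X_l\text{ proper})$, which is nonincreasing in $l$. This proves (5) for indicators. Any vector of oscillation one is a constant plus a convex combination of indicators, so (5) holds in general. The maximum and minimum of $x(l)$ are monotone, so the limit in Definition 1 exists.

*Lower bounds.* Use the pattern (4) and start from $x(0)=\mathbf 1_M$. For a vector sorted in nonincreasing order, let $\xi_k=x_k-x_{k+1}$ be its gaps.

In the lazy regime, apply $T$ in the last round of each block of $B$ rounds, and $I$ otherwise. By (8), $T$ maps $\xi^\top$ to $\xi^\top(I-\mathcal L)$, and $I-\mathcal L$ is nonnegative. Thus
$$\operatorname{osc}x(l)=\big((I-\mathcal L)^{\lfloor l/B\rfloor}\mathbf 1\big)_M .$$
The sum over $l$ is $B(\mathcal L^{-1}\mathbf 1)_M=B\Theta$. Since $\mathbf 1\ge h/h_M$ for the eigenvector $h$, each term is at least $(1-\gamma)^{\lfloor l/B\rfloor}$.

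In the exchange regime, repeat the cycle. By (8), $T_o$ and $T_e$ preserve sorted order, so each active round applies one of them to the sorted state. With $h=\mathcal L^{-1}\mathbf 1$, such a round lowers $\sum_kh_k\xi_k$ by at most $(\sigma/\eta)\operatorname{osc}x(l)$. This quantity falls from $\Theta$ to zero. The active rounds therefore contribute at least $\eta\Theta/\sigma$ to the sum in (5). The idle rounds come first in each cycle and the oscillation is nonincreasing, so the full sum is at least $(B+1)/4$ times as large. ∎

We also need the following consequence. For all probability vectors $p,q$ and all $L$,
$$\sum_{l\le L}\big\|\Pi(L,l)^\top(p-q)\big\|_1\le8B\Theta .\tag{9}$$
Indeed, (5) applies from any starting round. By monotonicity, $j$ rounds multiply the oscillation by at most $B\Theta/(j+1)$. So any $j_0=\lfloor2B\Theta\rfloor\ge1$ rounds at least halve it. The $l$-th summand equals $2\max_X(p-q)^\top\Pi(L,l)\mathbf 1_X\le2\cdot2^{-\lfloor(L-l)/j_0\rfloor}$, and these bounds sum to at most $4j_0$.

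### D. Proof of Theorem 2

We treat a general positive vector $m$, for later use. Let $0=t_0<\dots<t_D$ be its distinct subset sums. Let $h$ be the continuous piecewise linear function with $h(0)=0$ and $h(t_D)=1$ whose slope is divided by $\rho$ at each of $t_1,\dots,t_{D-1}$.

By Lemma 1 and (7), $\mathbb E\,h(m(X'))\le h(m(X))$ for every proper $X$. The sets $\emptyset$ and $\mathcal V$ do not move. If $\nu(X)\le h(m(X))$ for all $X$, it follows that
$$(A^\top\nu)(X)=\nu^\top A\mathbf 1_X=\mathbb E\,\nu(X')\le h(m(X)).$$
For $m=\mathbf 1$, we have $h(k)=g_1+\dots+g_k$, so $A^\top\mathcal P\subseteq\mathcal P$. Since $\mathbf 1/N\in\mathcal P$, also $\nu(l)=\lim_L\Pi(L,l)^\top\mathbf 1/N\in\mathcal P$.

For sharpness, repeat the cycle of Appendix B with the constant pattern $(\rho,1)$. Then $g_kv_k=g_{k+1}u_k$, so $g^\top T_k=g^\top$ for all $k$. Thus $g$ is invariant under a full cycle, and $\nu(0)=g$. Relabeling the agents gives every permutation. ∎

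In this network $\nu(l)=g$ in every round, except for two rounds per cycle in the exchange regime. In those rounds it equals $Z_og$ and $Z_eg$. Their $\ell_1$ distances from $g$ sum to $2(g_1-g_N)\le2(1-1/\rho)$.

### E. Proofs of Theorem 1 and Corollary 1

Constants in this section depend only on the chain, the features and $r_{\max}$. The next lemma uses the standard perturbed Lyapunov function method [17].

**Lemma 2.** *Let $q_t$ be deterministic probability vectors. Let $z_0$ be deterministic with $\|z_0\|\le R_0$, and define*
$$z_{t+1}=(I+\beta H_t)z_t+\beta\phi(s_t)\sum_jq_{t,j}(r^j_{t+1}-\mu^j_t),$$
$$y(\tau)=w^\star+\int_0^\tau e^{(\tau-\tau')\Psi}\,\tilde b\,q_{\lfloor\tau'/\beta\rfloor}\,d\tau'.$$
*For $\beta\le\beta_0$, we have $\|z_t-y(\beta t)\|_{L^2}\le C[\sqrt\beta+(1+R_0)e^{-c\beta t}]$.*

*Proof.* The function $y$ solves $\dot y=\Psi y+\sum_jq_{\lfloor\tau/\beta\rfloor,j}b^j$, and both $y$ and $\dot y$ are bounded. The error $e_t=z_t-y(\beta t)$ therefore satisfies $e_{t+1}=e_t+\beta(H_te_t+\chi_t+\zeta_t)$, where
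$$\chi_t=(H_t-\Psi)y(\beta t)+\sum_jq_{t,j}\big[\phi(s_t)(r^j_{t+1}-J^j)-b^j\big],$$
$$\zeta_t=\phi(s_t)\sum_jq_{t,j}(J^j-\mu^j_t)+O(\beta).$$
The $O(\beta)$ term is deterministic, and $H_t,\chi_t,\zeta_t$ are bounded.

Let $\mathbb E_t$ denote expectation given the history up to $s_t$. Both $H_t-\Psi$ and $\chi_t$ are deterministic functions of $(s_t,a_t,s_{t+1})$ with steady-state mean zero. By geometric mixing,
$$\hat H_t=\sum_{j\ge0}\mathbb E_t[H_{t+j}-\Psi],\qquad \hat\chi_t=\sum_{j\ge0}\mathbb E_t\chi_{t+j}$$
are uniformly bounded. They satisfy $\mathbb E_t[H_t+\hat H_{t+1}]=\Psi+\hat H_t$ and $\mathbb E_t[\chi_t+\hat\chi_{t+1}]=\hat\chi_t$.

Set $V_t=\|e_t\|^2+2\beta e_t^\top(\hat H_te_t+\hat\chi_t)$. Then $|V_t-\|e_t\|^2|\le C\beta(1+\|e_t\|^2)$. Since $\|e_{t+1}-e_t\|\le C\beta(1+\|e_t\|)$, expanding gives
$$\mathbb E_tV_{t+1}\le V_t+2\beta e_t^\top\Psi e_t+2\beta e_t^\top\zeta_t+C\beta^2(1+\|e_t\|^2).$$
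Use $2e_t^\top\zeta_t\le\lambda\|e_t\|^2+\|\zeta_t\|^2/\lambda$. For small $\beta$, we obtain
$$\mathbb EV_{t+1}\le(1-\lambda\beta/2)\,\mathbb EV_t+(\beta/\lambda)\,\mathbb E\|\zeta_t\|^2+C\beta^2 .$$

The same computation applies to the scalar error $\mu^j_t-J^j$, with $H_t=\Psi=-1$, $\chi_t=r^j_{t+1}-J^j$ and $\zeta_t=0$. It gives $\mathbb E(\mu^j_t-J^j)^2\le C(\beta+e^{-\beta t/2})$. By convexity, the original $\mathbb E\|\zeta_t\|^2$ obeys a bound of the same form. Substituting this and iterating proves the lemma. ∎

*Reduction to one learner.* Fix $i$ and $L$. Let $p(l)^\top$ be row $i$ of $\Pi(L,l)$, so that $p(l)=A(l)^\top p(l+1)$. Then
$$\sum_jp_j(l+1)w^j_{l+1,0}=\sum_jp_j(l)w^j_{l,K}.$$
Hence $z_{lK+k}=\sum_jp_j(l)w^j_{l,k}$ is well defined. It follows the recursion of Lemma 2 with $q_t=p(\lfloor t/K\rfloor)$, and it ends at $z_{KL}=w^i_{L,0}$. Up to the error in Lemma 2, the output is therefore
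$$y^i_L=w^\star+\int_0^{\beta KL}e^{\tau\Psi}\,\tilde b\;p\big(L-\lceil\tau/(\beta K)\rceil\big)\,d\tau .\tag{10}$$

*Part (a).* In (10), replace $p(l)$ by $\Pi(L,l)^\top\mathbf 1/N$, which lies in $\mathcal P$ by Theorem 2. Use $\mathbf 1/N$ for $\tau>\beta KL$. This adds nothing, because $\tilde b\mathbf 1=0$. The result is a point of $\mathcal R$. By (9), its distance from $y^i_L$ is at most $b_{\max}\min\{2/\lambda,\,8\beta KB\Theta\}$. This proves (2).

*Part (b).* Let $q(\cdot)$ represent $y$. Its values beyond a large horizon have arbitrarily small effect on the integral. Divide that horizon into short intervals. On each, write the mean of $q$ as a convex combination of vertices of $\mathcal P$, and use those vertices in turn for proportional durations. Since $e^{\tau\Psi}$ is Lipschitz, the resulting error vanishes with the mesh. At a cost of $\delta/2$, we may thus assume that $q$ is periodic and takes vertex values $q^1,\dots,q^Q$ for positive durations $\tau_1,\dots,\tau_Q$.

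One period of the network consists of blocks $Q,Q-1,\dots,1$, in that order. Block $a$ starts with one round of a symmetric path of link weight $\eta$. It continues with $\lfloor\tau_a/(\beta K(B+1))\rfloor$ of the cycles that realize $q^a$ in Appendix D. Any $B$ consecutive rounds either contain one of these starting rounds or lie within a run of cycles. So Assumption 1 holds.

Let $L\to\infty$ through multiples of the period. In a block of type $a$ ending at time $l_1$, we have $p(l)=\Pi(l_1,l)^\top p(l_1)$. By (9), its $\ell_1$ distances from $\Pi(l_1,l)^\top q^a$ sum to at most $8B\Theta$ over the block. The latter vector equals $q^a$, except in the starting round and in the swapped rounds described after the proof of Theorem 2.

Now let $\beta\to0$ in (10). Each round occupies length $\beta K$, so the block lengths tend to the $\tau_a$. Deviations with a bounded sum per block contribute nothing in the limit. The swapped rounds occur only in the exchange regime, where they contribute at most
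$$b_{\max}\,\frac{2(1-1/\rho)}{B+1}\int_0^\infty e^{-\lambda\tau}d\tau=\Delta .$$
These estimates hold for every $i$. Lemma 2 adds only $C\sqrt\beta$, which proves (b). ∎

*Corollary 1.* The derivative of $g$ with respect to $\log\rho$ has $\ell_1$ norm $\sum_kg_k|k-\sum_jjg_j|\le(N-1)/2$. Hence $\|q-\mathbf 1/N\|_1\le\frac{N-1}2\log\rho$ on $\mathcal P$, which gives the first claim. For the second, the coefficients $N-1-2j$ in $\Theta$ are at least one and sum to $\lfloor N^2/4\rfloor$. ∎

### F. Proof of Theorem 4

*Upper bound.* Take $h$ from Appendix D. Concavity gives $m(X)\le h(m(X))$, so $\nu=\Pi^\top m$ satisfies $\nu(X)\le h(m(X))$ for all $X$.

Write the slope of $h$ on $[t_{j-1},t_j]$ as $\alpha\rho^{(D+1)/2-j}$. Complementation gives $t_{D-j}=1-t_j$, so
$$1=h(1)=\alpha\sum_j(t_j-t_{j-1})\cosh\Big(\big(\tfrac{D+1}2-j\big)\log\rho\Big)\ge\alpha .$$
The first slope is thus at most $\rho^{(D-1)/2}$. Since $\nu_i\le h(m_i)$ and $D\le2^N-1$, the upper bound follows.

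The first slope is also at least one, so $\nu_i\ge1-h(1-m_i)\ge\rho^{-(D-1)}m_i$. All densities $f_i=\nu_i/m_i$ therefore lie in $[1/\Lambda,\Lambda]$, where $\Lambda=\rho^{2^N}$ does not depend on $m$.

*Lower bound.* Assume $\kappa>1$, since the other case is trivial. The recursion below resembles cascaded voltage doubling in charge pumps [18].

Take $m_i\propto\theta^i$, with $\theta\le1/2$ small. A *move* replaces $\nu$ by $A^\top\nu$. A *state* is any vector reachable from $m$ by moves. A sequence of moves, read backwards, is a communication schedule.

For agents $a,b$ and small $\omega>0$, use the single link with
$$W_{ab}=\omega/m_a,\quad W_{ba}=\omega/m_b,\qquad A_{ab}=W_{ab},\quad A_{ba}=W_{ba}/\kappa .$$
This move transfers mass $\omega(f_a-f_b/\kappa)$ from $a$ to $b$. Repeating it drives $f_b/f_a$ to $\kappa$. Reversing the roles drives the ratio to $1/\kappa$. By reducing $\omega$ in the last move, we can stop exactly at any ratio passed on the way.

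Choose $c_N\in(1,\kappa)$, and then $c_k\in(1,c_{k+1}^2)$ for $k=N-1,\dots,2$.

**Claim.** *Let $\theta$ be small enough, let $2\le k\le N$, and let $a,b\le k$ be distinct. From any state, finitely many moves among the agents $\{a,b,k+1,\dots,N\}$ reach $f_b=c_kf_a$.*

We use downward induction on $k$. The case $k=N$ was just shown. Let $k<N$. If $f_b\ge c_kf_a$, reversed direct moves reduce the ratio to exactly $c_k$. It therefore suffices to reach this inequality.

While $f_b<c_kf_a$, apply the claim for $k+1$ first to the pair $(a,k+1)$ and then to $(k+1,b)$. The first application does not involve $b$, and the second does not involve $a$. Mass is conserved and $\sum_{j>k}m_j\le2\theta\min\{m_a,m_b\}$. Thus one pass changes $f_a$ and $f_b$ by at most $2\Lambda\theta$ each.

Let $f_a,f_b$ denote the values at the start of the pass. During the second application, $f_{k+1}$ falls from at least $c_{k+1}(f_a-2\Lambda\theta)$ to at most $(f_b+2\Lambda\theta)/c_{k+1}$. The agents beyond $k+1$ absorb mass at most $2\Lambda\theta m_{k+1}$. So agent $b$ gains mass at least
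$$m_{k+1}\Big[\frac{c_{k+1}-c_k/c_{k+1}}{\Lambda}-O(\theta)\Big].$$
The implied constant does not depend on the state. For small $\theta$ the gain is a fixed positive amount, so the loop ends after finitely many passes. This proves the claim.

Start from $f\equiv1$, and apply the claim to the pair $(k-1,k)$ for $k=2,\dots,N$ in turn. Stage $k$ changes $f_{k-1}$ by at most $2\Lambda\theta$ and ends with $f_k=c_kf_{k-1}$. At the end,
$$f_N=c_2c_3\cdots c_N+O(\theta).$$
The $c_k$ can be chosen arbitrarily close to $\kappa^{2^{N-k}}$, and $\sum_{k=2}^N2^{N-k}=2^{N-1}-1$. Letting $\theta\to0$ matches the upper bound when $\rho=\kappa$. ∎
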